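\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumptionR}{Assumption (R)}
\newtheorem{remark}{Remark}

\newcommand{\bmp}{\hat{\beta}_{\mathrm{MPL}}}
\newcommand{\bml}{\hat{\beta}_{\mathrm{ML}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cu}{\overline{c}}
\newcommand{\cl}{\underline{c}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\er}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title[Efficient Estimation on Regular Hypergraphs]{Efficient Estimation in Tensor Ising Models on Arbitrary Regular Hypergraphs}
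\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tensor Ising models describe binary network data with interactions of order $p\ge 2$. Mukherjee, Son, Ghosh and Mukherjee computed the Bahadur slopes of the maximum likelihood estimator (MLE) and the maximum pseudolikelihood estimator (MPLE) in the tensor Curie--Weiss model, and asked what happens on general regular hypergraphs. We show that for $p\ge3$ both of their formulas hold on every sequence of regular hypergraphs whose codegrees are negligible compared with the degree. No density, connectivity, expansion or convergence is assumed. For every $p\ge2$, and so on all regular graphs of diverging degree, the MPLE is as efficient as the MLE once the null parameter reaches an explicit threshold smaller than $\log 2$. Below this threshold the $2$-spin slope is not universal. We give sharp bounds for it and determine it on \er{} graphs, where it differs from the Curie--Weiss value. Finally, in nondegenerate block models with unequal degrees, the MPLE is strictly less efficient than the MLE at every low temperature alternative.
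\end{abstract}

\maketitle

\section{Introduction}

Binary observations collected on a network are rarely independent, and their dependence often involves groups of more than two nodes. The $p$-tensor Ising model \cite{msb} describes such data with one parameter. Given a known symmetric tensor $J=J_n$ of order $p\ge 2$ on $[n]=\{1,\dots,n\}$, and $\beta\ge0$, it assigns to $x\in\{-1,1\}^n$ the probability
\begin{equation}\label{model}
\p_\beta(x):=\frac{e^{\beta H_n(x)}}{2^nZ_n(\beta)},\qquad H_n(x):=\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
\end{equation}
The choice $J\equiv n^{1-p}$ is the tensor Curie--Weiss model.

For most tensors $Z_n(\beta)$ is hard to compute. Maximum likelihood (ML) is therefore commonly replaced by the maximum pseudolikelihood (MPL) method of Besag \cite{besag}. Define the local fields and the score by
\[
m_i(x):=\sum_{i_2,\dots,i_p}J_{ii_2\dots i_p}x_{i_2}\cdots x_{i_p},\qquad
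S_t(x):=\sum_{i=1}^n m_i(x)\big(x_i-\tanh(pt\,m_i(x))\big).
\]
For a sample $X$ from \eqref{model}, the two estimators, with values in $[0,\infty]$, are
\[
\bml:=\inf\{t\ge0: H_n(X)\le \e_tH_n\},\qquad \bmp:=\inf\{t\ge0:S_t(X)\le0\}.
\]
If $J$ vanishes on tuples with a repeated index, then $pS_t$ is the derivative of the log-pseudolikelihood. As in \cite{msgm}, we use the same estimating equation when it does not. By monotonicity and continuity in $t$, for every $t\ge0$,
\begin{equation}\label{events}
\{\bml>t\}=\{H_n(X)>\e_tH_n\},\qquad \{\bmp>t\}=\{S_t(X)>0\}.
\end{equation}

A good deal is known about these estimators at the scale $n^{-1/2}$.
\begin{enumerate}
\item The MPL estimator is $\sqrt n$-consistent at low temperature under mild conditions. See \cite{chatterjee,bm} for $p=2$ and \cite{msb} for general $p$.
\item At low temperature the two estimators have the same normal limit in the tensor Curie--Weiss model \cite{msb}, and on dense regular graphs with a spectral gap \cite{xu}. Further limit theorems for the MPL estimator appear in \cite{deb}.
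\end{enumerate}

Bahadur's criterion \cite{bahadur} compares them at the scale of large deviations. Suppose that the null value $\beta_0$ is rejected when an estimator $\hat\beta$ is large. The $p$-value and its normalized logarithm are
\[
L_n(\hat\beta):=\p_{\beta_0}(\hat\beta>t)\big|_{t=\hat\beta(X)},\qquad c_n(\hat\beta):=-\frac2n\log L_n(\hat\beta).
\]
If $c_n(\hat\beta)\to c$ almost surely under an alternative $\beta>\beta_0$, then $c$ is the \emph{Bahadur slope} of $\hat\beta$. Here the samples for different $n$ may be coupled in any way. When $c>0$, the sample size beyond which the test stays significant at level $\delta$ is asymptotic to $2\log(1/\delta)/c$ as $\delta\to0$. The ratio of two slopes is the Bahadur relative efficiency.

Large deviations of such estimators on lattices were studied by Comets \cite{comets}. The work closest to ours is that of Mukherjee, Son, Ghosh and Mukherjee \cite{msgm}, whose main theorem gives both slopes in the tensor Curie--Weiss model. There each estimator is a function of the sample mean, so the problem is one-dimensional. They treat \er{} hypergraphs by comparison with that model, conjecture similar results for block models, and propose arbitrary regular hypergraphs as an open direction.

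The large deviations of the Hamiltonian, which govern the ML test, are understood in greater generality. Basak and Mukherjee \cite{basak} proved that the Curie--Weiss free energy is universal for regular graphs of diverging degree. Mukherjee and Bhattacharya \cite{replica} found a universal replica symmetric phase for upper tails on regular mean-field hypergraphs. Recently, Malekian, Bhattacharya, Deb and Mukherjee \cite{ldp} proved a large deviation principle for tensor forms that converge in cut norm. Mukherjee, Sen and Wu \cite{cubic} developed a mean-field theory for cubic tensors under a condition related to our codegree assumption. These results do not give the slope of the MPL test. The event $\{S_t>0\}$ is a nonconvex constraint on all $n$ local fields, and one must rule out that inhomogeneous configurations satisfy it more cheaply than homogeneous ones. We do so with a sharp inequality between energy, score and entropy (Proposition \ref{key}).

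Section \ref{sec:reg} states the results for regular tensors and Section \ref{sec:block} those for block models. They are proved in Section \ref{sec:proofs}, and Section \ref{sec:disc} lists what remains open. Technical lemmas are proved in the appendix.

\subsection{Our Contributions}
\begin{enumerate}
\item For $p\ge3$, we extend both slope formulas of \cite[Theorem 1]{msgm} from the complete hypergraph to all asymptotically regular hypergraphs with small codegrees (Theorem \ref{main}). We also allow every null value $\beta_0\ge0$, and obtain almost sure convergence in place of convergence in probability.
\item For $p=2$, we obtain the ML slope on all regular graphs of diverging degree, and the MPL slope whenever $\beta_0$ is at least an explicit threshold smaller than $\log2$. Below the threshold we give bounds that are both attained, and a spectral condition under which the lower bound is exact (Theorem \ref{two}).
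\item In nondegenerate block models, unequal degrees make the MPL test strictly inefficient (Theorem \ref{block}). So the equal efficiency found in \cite{msgm} extends to such a model only if the model is regular.
\item We find both slopes on \er{} hypergraphs of arbitrarily slowly diverging degree (Theorem \ref{erthm}). For $p=2$ the answer corrects \cite[Theorem 6]{msgm}.
\end{enumerate}

\section{Theoretical Results for Regular Tensor Ising Models}\label{sec:reg}

For a tensor $K$, write $K[z^1,\dots,z^p]:=\sum K_{i_1\dots i_p}z^1_{i_1}\cdots z^p_{i_p}$. The cut norm $\|K\|_\square$ is the maximum of $|K[z^1,\dots,z^p]|$ over $z^1,\dots,z^p\in[-1,1]^n$. The codegrees and degrees of $K$ are
\[
D_{ij}:=\sum_{i_3,\dots,i_p}K_{iji_3\dots i_p},\qquad d_i:=\sum_jD_{ij},
\]
with $D=K$ when $p=2$.

\begin{assumptionR}
There are symmetric tensors $K=K_n$ with nonnegative entries such that
\[
\|J-K\|_\square=o(n),\qquad \sum_i|d_i-1|=o(n),\qquad \sum_{i,j}D_{ij}^2=o(n).
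\]
\end{assumptionR}

The main example is a $d$-regular $p$-uniform hypergraph, with $J=K$ equal to its adjacency tensor divided by $(p-1)!\,d$. Then (R) holds if the largest number of hyperedges through a pair of vertices is $o(d)$. For graphs, and for linear hypergraphs, this just means $d\to\infty$. The hypergraph may be disconnected.

For $x\in[-1,1]$, put
\[
I(x):=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\},\qquad H_{\beta,p}(x):=\beta x^p-I(x).
\]
Let $\phi(\beta):=\max_{[0,1]}H_{\beta,p}$ and $\beta^*(p):=\sup\{\beta\ge0:\phi(\beta)=0\}$. We use the following facts from \cite[Section 2 and Appendix B]{msgm}. For $\beta>\beta^*(p)$, the function $H_{\beta,p}$ has a unique maximizer $m_*(\beta)$ on $[0,1]$. It lies in $(0,1)$, is continuous and strictly increasing in $\beta$, and tends to $1$ as $\beta\to\infty$. Also $\beta^*(2)=1/2$.

With $a=m_*(\beta)$, define
\[
\kappa(\beta):=\frac{I(a)}{a^p},\qquad
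\cu:=2\big(\phi(\beta_0)-H_{\beta_0,p}(a)\big),\qquad
\cl:=2\big(\phi(\beta_0)-\max\{H_{\beta_0,p}(a),0\}\big).
\]
Since $H_{\beta_0,p}(a)=(\beta_0-\kappa(\beta))a^p$, we have $\cl=\cu$ exactly when $\beta_0\ge\kappa(\beta)$. For $\beta_0<\beta$, the point $a$ is not a critical point of $H_{\beta_0,p}$, so $\cu>0$. Taking $\beta_0=\beta^*(p)$ gives the first inequality in
\begin{equation}\label{kappa}
\beta^*(p)<\kappa(\beta)<\min\{\beta,\log2\}.
\end{equation}
The second follows from $(\beta-\kappa(\beta))a^p=H_{\beta,p}(a)>\max\{0,\beta-\log2\}$.

\begin{theorem}\label{main}
Assume \textup{(R)}. Let $\beta>\beta^*(p)$ and $0\le\beta_0<\beta$.
\begin{enumerate}
\item For every $p\ge2$, the Bahadur slope of $\bml$ is $\cu$.
\item For every $p\ge3$, the Bahadur slope of $\bmp$ is $\cl$.
\item For $p=2$, almost surely $\cl\le\liminf c_n(\bmp)\le\limsup c_n(\bmp)\le\cu$.
\end{enumerate}
In particular, for every $p\ge2$, both slopes equal $\cu$ when $\beta_0\ge\kappa(\beta)$. This holds for all alternatives if $\beta_0\ge\log2$.
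\end{theorem}

Theorem \ref{main} is proved in Section \ref{pf:main}. By \cite[Theorem 1 and Lemma 4]{msgm}, for $\beta_0>\beta^*(p)$ the Curie--Weiss slopes are $\cu$ for $\bml$, $\cl$ for $\bmp$ when $p\ge3$, and $\cu$ for $\bmp$ when $p=2$.

\subsection{The $p=2$ Case}
The Curie--Weiss model attains the upper bound in part (3). The next result identifies a large class of models that attain the lower bound. Let $\|J\|_*$ be the sum of the absolute values of the eigenvalues of $J$, and let $\|J\|_F$ be its Frobenius norm.

\begin{theorem}\label{two}
In the setting of Theorem \ref{main}, let $p=2$. If $J$ has nonnegative diagonal entries and $\|J\|_*/\|J\|_F^2\to\infty$, then the Bahadur slope of $\bmp$ is $\cl$.
\end{theorem}

Theorem \ref{two} is proved in Section \ref{pf:two}. For a regular graph, the ratio $\|J\|_*/\|J\|_F^2$ is the average absolute eigenvalue of the adjacency matrix. For example, on the $d$-dimensional hypercube it has order $\sqrt d$.

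\subsection{The Strictly Tensor $p\ge3$ Case}
Here Theorem \ref{main} determines the efficiency of $\bmp$ relative to $\bml$ for every null value:
\[
\frac{\cl}{\cu}=
\begin{cases}
0,&0\le\beta_0\le\beta^*(p),\\[2pt]
\dfrac{\phi(\beta_0)}{\phi(\beta_0)+(\kappa(\beta)-\beta_0)m_*(\beta)^p},&\beta^*(p)<\beta_0<\kappa(\beta),\\[8pt]
1,&\kappa(\beta)\le\beta_0<\beta.
\end{cases}
\]
The window of inefficiency found in \cite{msgm} is therefore the same for all tensors satisfying (R).

\begin{remark}
Diverging degree cannot replace the codegree condition. Let $p=4$, split $[n]$ into $n/2$ pairs, and take all unions of two pairs as hyperedges. This hypergraph is $(n/2-1)$-regular. The products of the spins within the pairs form a $2$-spin model on the complete graph, with $n/2$ vertices and parameter $2\beta$. For $\beta_0=0$ the ML slope is thus at most $\log2$, whereas $\cu\to2\log2$ as $\beta\to\infty$.
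\end{remark}

\section{Theoretical Results for Block and \er{} Ising Models}\label{sec:block}

Partition $[n]$ into $k$ blocks whose proportions tend to $\rho_1,\dots,\rho_k>0$, and let $g(i)$ be the block of $i$. Let $W$ be a fixed symmetric tensor of order $p$ on $[k]$ with positive entries. We call $J$ a \emph{block model} with profile $W$ if
\begin{equation}\label{blockdef}
\|J-K\|_\square=o(n),\qquad\text{where } K_{i_1\dots i_p}:=n^{1-p}W_{g(i_1)\dots g(i_p)}.
\end{equation}

This definition covers stochastic block models. Let the $A_{i_1\dots i_p}$ be independent Bernoulli variables with means $\alpha_nW_{g(i_1)\dots g(i_p)}$, and let $J$ be the symmetrization of $\alpha_n^{-1}n^{1-p}A$. Entries with a repeated index may be kept or set to zero. If $\alpha_nn^{p-1}\to\infty$, then \eqref{blockdef} holds almost surely (Section \ref{pf:er}). The case $k=1$, $W=1$ is the \er{} model of \cite{msgm}.

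For $y\in[-1,1]^k$, define
\[
B_{jl}(y):=\sum_{j_3,\dots,j_p}W_{jlj_3\dots j_p}\prod_{s=3}^p\rho_{j_s}y_{j_s},\qquad
M_j(y):=\sum_lB_{jl}(y)\rho_ly_l,
\]
\[
E(y):=\sum_j\rho_jy_jM_j(y),\qquad \Phi_\beta(y):=\beta E(y)-\sum_j\rho_jI(y_j),\qquad \phi_W(\beta):=\max_y\Phi_\beta(y).
\]
The limiting degree of block $j$ is $M_j(\mathbf 1)$. If these degrees are equal, we may rescale $J$ so that they equal $1$. Then (R) holds and Theorem \ref{main} applies.

Call $W$ \emph{nondegenerate} if $B(y)$ is nonsingular for all $y\in(0,1)^k$. For $p=2$ this says that the matrix $W$ is nonsingular. For general $p$ it holds in the usual assortative model, where each $W_{j\dots j}$ exceeds the common value of the remaining entries. Indeed, $B(y)$ is then a positive diagonal matrix plus a positive multiple of $\mathbf 1\mathbf 1^\top$.

\begin{theorem}\label{block}
Let $p\ge2$, and let $J$ be a block model with a nondegenerate profile whose block degrees are not all equal. If $\phi_W(\beta)>0$ and $0\le\beta_0<\beta$, then almost surely
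\[
\limsup_{n\to\infty}c_n(\bmp)<\liminf_{n\to\infty}c_n(\bml).
\]
\end{theorem}

\begin{theorem}\label{erthm}
In the \er{} model, suppose that $\alpha_nn^{p-1}\to\infty$ if $p\ge3$, and that $n\alpha_n(1-\alpha_n)\to\infty$ if $p=2$. For almost every realization of the hypergraphs, and all $\beta>\beta^*(p)$ and $0\le\beta_0<\beta$, the Bahadur slopes of $\bml$ and $\bmp$ are $\cu$ and $\cl$, respectively.
\end{theorem}

These theorems are proved in Sections \ref{pf:block} and \ref{pf:er}.

\begin{remark}
Theorem 6 of \cite{msgm} states that the \er{} slopes equal the Curie--Weiss slopes when $\alpha_n=\Omega(n^{1-p}\log n)$. Theorem \ref{erthm} confirms this for $p\ge3$ and removes the logarithm. For $p=2$ and $1/2<\beta_0<\kappa(\beta)$, the MPL slopes of the two models differ. (Our local fields come from the symmetrized tensor, as the conditional distributions require.) The proof in \cite{msgm} passes from an estimating inequality with an $o(1)$ error to an inequality for the estimator, and this step is not valid when the sample mean is close to zero.

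For instance, $p=2$, $\beta_0=0.6$ and $\beta=1$ give $\cl\approx0.048$ and $\cu\approx0.129$. On an \er{} graph the MPL test then needs asymptotically about $2.7$ times the sample size of the ML test. In the Curie--Weiss model the ratio is $1$.
\end{remark}

\subsection{Sketch of Proofs of the Main Results}
To bound the null probability of $\{S_t>0\}$, we condition on this event and replace the spins by their successive conditional means. The codegree condition ensures that the energy and the score change by only $o(n)$. We are left with a constrained optimization problem on $[-1,1]^n$, which Proposition \ref{key} bounds by means of an explicit Lagrange multiplier.

The lower bounds come from i.i.d.\ spins with mean near $m_*(t)$ or, when $p\ge3$, near $0$. For Theorem \ref{two} we use weakly correlated spins aligned with the small positive eigenvalues of $J$. For Theorem \ref{block} we show that the typical profile under the alternative violates the first order condition of the constrained problem.

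\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{main}}\label{pf:main}
Divide each entry $K_{i_1\dots i_p}$ by $\max\{1,d_{i_1},\dots,d_{i_p}\}$. This changes $K$ by at most $p\sum_i(d_i-1)_+=o(n)$ in entrywise $\ell^1$ norm, and does not increase any codegree. So we may assume that $d_i\le1$ for all $i$.

Write $\tH,\tm_i,\tS_t$ for the functions $H_n,m_i,S_t$ built from $K$ and extended to $[-1,1]^n$ by the same formulas. Put $\mathcal I(y):=\sum_iI(y_i)$. The AM--GM inequality gives $\tH(y)\le\sum_i|y_i|^p$. Hence, for $\gamma\ge0$,
\begin{equation}\label{amgm}
\gamma\tH(y)-\mathcal I(y)\le\sum_iH_{\gamma,p}(|y_i|)\le n\phi(\gamma).
\end{equation}
The main new ingredient is a companion inequality that involves the score.

\begin{proposition}\label{key}
For every $\beta>\beta^*(p)$ there is $\lambda=\lambda(\beta,p)>0$ with the following property. For every $n$, every symmetric nonnegative tensor $K$ with degrees at most $1$, and every $y\in[-1,1]^n$,
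\begin{equation}\label{keyineq}
\kappa(\beta)\,\tH(y)+\lambda\,\tS_\beta(y)\le\mathcal I(y).
\end{equation}
\end{proposition}

If all degrees are $1$, equality holds both at $y=0$ and at $y=m_*(\beta)\mathbf 1$.

\begin{proof}
Write $a=m_*(\beta)$, $\kappa=\kappa(\beta)$ and $b=p\beta$, so that $I'(a)=\tanh^{-1}a=ba^{p-1}$. Set
\[
q:=\frac{aI'(a)}{I(a)}=\frac b\kappa,\qquad r:=\frac q{p-1},\qquad w:=\frac{I'(a)}{aI''(a)}=\frac{(1-a^2)\tanh^{-1}a}{a}.
\]
By \eqref{kappa}, $q>p$ and $r>1$. Since $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$ has positive coefficients, the function $\ell(s):=\log I(e^s)$ satisfies $\ell''>0$ on $(-\infty,0)$. At $s=\log a$ we have $\ell'=q$ and $\ell''=q(1+1/w-q)$. Therefore
\begin{equation}\label{logconvex}
I(x)\ge I(a)(|x|/a)^q\quad\text{for }|x|\le1,\qquad\text{and}\qquad (q-1)w<1.
\end{equation}
Define
\[
\lambda:=\frac{\kappa(q-p)}{1-(p-1)w},\qquad \theta:=\frac{\kappa+\lambda}{b}.
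\]
By \eqref{logconvex}, $(q-p)/(q-1)<1-(p-1)w<1$. It follows that
\begin{equation}\label{range}
0<q-p<\lambda/\kappa<q-1,\qquad 0<\theta<1.
\end{equation}

We combine two lower bounds on $\mathcal I(y)$. The first is Fenchel's inequality:
\begin{equation}\label{fenchel}
\mathcal I(y)\ge b\tH(y)-\sum_i\log\cosh(b\tm_i(y)).
\end{equation}
For the second, let
\[
\Psi(m):=I(m)\quad\text{if }p=2,\qquad \Psi(m):=I(a)\big(|m|/a^{p-1}\big)^r\quad\text{if }p\ge3.
\]
Then $\Psi(x_2\cdots x_p)\le\frac1{p-1}\sum_{s=2}^pI(x_s)$ for $x_2,\dots,x_p\in[-1,1]$. This is trivial for $p=2$, and follows from AM--GM and \eqref{logconvex} for $p\ge3$. Since $\Psi$ is convex, $\Psi(0)=0$ and $d_i\le1$, Jensen's inequality and the symmetry of $K$ give
\begin{equation}\label{jensen}
\sum_i\Psi(\tm_i(y))\le\sum_{i,i_2,\dots,i_p}K_{ii_2\dots i_p}\Psi(y_{i_2}\cdots y_{i_p})\le\sum_jd_jI(y_j)\le\mathcal I(y).
\end{equation}
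Average \eqref{fenchel} and \eqref{jensen} with weights $\theta$ and $1-\theta$. As $\theta b=\kappa+\lambda$, we get
\[
\mathcal I(y)-\kappa\tH(y)-\lambda\tS_\beta(y)\ge\sum_iF(\tm_i(y)),
\]
where
\begin{equation}\label{Fdef}
F(m):=\lambda m\tanh(bm)-\theta\log\cosh(bm)+(1-\theta)\Psi(m).
\end{equation}
Since $|\tm_i(y)|\le1$, Lemma \ref{scalar} below completes the proof.
\end{proof}

\begin{lemma}\label{scalar}
The function $F$ in \eqref{Fdef} is nonnegative on $[-1,1]$.
\end{lemma}

The next three lemmas connect Proposition \ref{key} with probabilities. All three assume (R).

\begin{lemma}\label{couple}
There is a sequence $\eps_n\to0$ with the following property. Let $\mu$ be any probability measure on $\{-1,1\}^n$, let $X\sim\mu$, and put $Y_i:=\e[X_i\mid X_1,\dots,X_{i-1}]$. Then, for all $t\ge0$,
\[
\KL(\mu\,\|\,\p_0)=\e\,\mathcal I(Y),\qquad \e|H_n(X)-\tH(Y)|\le n\eps_n,\qquad \e|S_t(X)-\tS_t(Y)|\le n\eps_n.
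\]
\end{lemma}

If $\mathcal A$ is a nonempty event and $\mu=\p_\gamma(\,\cdot\mid\mathcal A)$, then Lemma \ref{couple} gives
\begin{equation}\label{gibbs}
\log\big(Z_n(\gamma)\p_\gamma(\mathcal A)\big)=\gamma\,\e H_n(X)-\KL(\mu\,\|\,\p_0)=\e\big[\gamma\tH(Y)-\mathcal I(Y)\big]+o(n),
\end{equation}
uniformly in $\mathcal A$. For $x\in(0,1)$, put
\[
s_t(x):=x^{p-1}\big(x-\tanh(ptx^{p-1})\big).
\]

\begin{lemma}\label{tilt}
Let $\mathbb Q_x$ be the law of $n$ independent spins with mean $x\in(0,1)$. Then $H_n/n\to x^p$ and $S_t/n\to s_t(x)$ in $\mathbb Q_x$-probability. If $\mathbb Q_x(\mathcal A_n)\to1$ and $\gamma\ge0$, then
\[
\liminf_{n\to\infty}\frac1n\log\big(Z_n(\gamma)\p_\gamma(\mathcal A_n)\big)\ge H_{\gamma,p}(x).
\]
Moreover, $n^{-1}\log Z_n(\gamma)\to\phi(\gamma)$.
\end{lemma}

\begin{lemma}\label{conc}
Let $\gamma>\beta^*(p)$, $a=m_*(\gamma)$, $t\ge0$ and $\eps>0$. Then $\p_\gamma(|H_n/n-a^p|>\eps)$ and $\p_\gamma(|S_t/n-s_t(a)|>\eps)$ decay exponentially in $n$. Also $\e_\gamma H_n/n\to a^p$.
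\end{lemma}

Lemmas \ref{scalar}--\ref{conc} are proved in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $t>\max\{\beta_0,\beta^*(p)\}$. Write $a=m_*(t)$, $\kappa=\kappa(t)$, and
\[
h(t):=H_{\beta_0,p}(a)=(\beta_0-\kappa)a^p,\qquad
R_n(\hat\beta,t):=\frac1n\log\big(Z_n(\beta_0)\p_{\beta_0}(\hat\beta>t)\big).
\]

\emph{The null tail of $\bml$.} By \eqref{events} and Markov's inequality,
\[
R_n(\bml,t)\le\frac1n\log Z_n(t)-(t-\beta_0)\frac{\e_tH_n}{n}.
\]
By Lemmas \ref{tilt} and \ref{conc}, the right side tends to $\phi(t)-(t-\beta_0)a^p=h(t)$. For $x\in(a,1)$ we have $\mathbb Q_x(H_n>\e_tH_n)\to1$. Applying Lemma \ref{tilt} and letting $x\downarrow a$ gives the matching lower bound. Thus
\begin{equation}\label{mltail}
R_n(\bml,t)\to h(t).
\end{equation}

\emph{The null tail of $\bmp$.} We claim that for some $\lambda_0\ge0$ and all $y\in[-1,1]^n$,
\begin{equation}\label{lagrange}
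\beta_0\tH(y)-\mathcal I(y)+\lambda_0\tS_t(y)\le n\max\{h(t),0\}.
\end{equation}
Use Proposition \ref{key} with $t$ in place of $\beta$. If $\beta_0\le\kappa$, multiply \eqref{keyineq} by $\beta_0/\kappa$ and use $\mathcal I\ge0$. Otherwise write $\beta_0=\tau t+(1-\tau)\kappa$ with $\tau\in(0,1)$. Add $\tau$ times \eqref{amgm}, with $\gamma=t$, to $1-\tau$ times \eqref{keyineq}. This gives \eqref{lagrange}, because $\tau\phi(t)=\tau(t-\kappa)a^p=h(t)$. In both cases $\lambda_0$ does not depend on $n$.

Apply \eqref{gibbs} with $\gamma=\beta_0$ and $\mathcal A=\{S_t>0\}$, which we may assume is nonempty. Lemma \ref{couple} gives $\e\tS_t(Y)\ge-n\eps_n$. So \eqref{lagrange} yields
\begin{equation}\label{mplupper}
\limsup_{n\to\infty}R_n(\bmp,t)\le\max\{h(t),0\}.
\end{equation}

Conversely, Lemma \ref{tilt} gives $\liminf R_n(\bmp,t)\ge H_{\beta_0,p}(x)$ whenever $s_t(x)>0$, that is, whenever $H_{t,p}'(x)<0$. Such points accumulate at $a$ by the mean value theorem, since $a$ is the unique maximizer of $H_{t,p}$ on $[0,1]$. If $p\ge3$, they also include all sufficiently small $x>0$. Therefore
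\begin{equation}\label{mpllower}
\liminf_{n\to\infty}R_n(\bmp,t)\ge
\begin{cases}h(t),&p=2,\\ \max\{h(t),0\},&p\ge3.\end{cases}
\end{equation}

\emph{The $p$-values.} The function $m_*$ is strictly increasing, and $s_t(m_*(\beta))$ has the sign of $\beta-t$. By \eqref{events}, Lemma \ref{conc} and the Borel--Cantelli lemma, both estimators converge to $\beta$ almost surely under the alternative. So for small $\eps>0$ and either estimator $\hat\beta$, almost surely for all large $n$,
\[
R_n(\hat\beta,\beta+\eps)\le\frac1n\log Z_n(\beta_0)-\frac12c_n(\hat\beta)\le R_n(\hat\beta,\beta-\eps).
\]
Let $n\to\infty$ and then $\eps\downarrow0$. Since $h$ is continuous, the theorem follows from \eqref{mltail}, \eqref{mplupper} and \eqref{mpllower}.
\end{proof}

\subsection{Proof of Theorem \ref{two}}\label{pf:two}
By the preceding proof, it suffices to show that $\liminf R_n(\bmp,t)\ge0$. Put $b=2t$, $Q:=J-bJ^2$ and $\mathcal A:=\{x:x^\top Qx>0\}$. Since $m\tanh(bm)\le bm^2$, both $S_t$ and $H_n$ are positive on $\mathcal A$. Hence $Z_n(\beta_0)\p_{\beta_0}(S_t>0)\ge\p_0(\mathcal A)$, and it remains to prove that $\p_0(\mathcal A)=e^{-o(n)}$. We use Gaussian sign rounding \cite{gw}; see \cite{rst} for related links between positive eigenvalues and discrepancy.

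Let $\Pi$ be the spectral projection of $J$ for the interval $(0,1/(2b)]$. Since $\tr J\ge0$, the positive eigenvalues of $J$ sum to at least $\|J\|_*/2$. Those above $1/(2b)$ sum to at most $2b\|J\|_F^2$. Thus
\[
\tr(Q\Pi)\ge\tfrac12\tr(J\Pi)\ge\tfrac14\|J\|_*-b\|J\|_F^2.
\]
Let $\Gamma$ be $\Pi$ with its diagonal set to zero. It is a difference of two positive semidefinite contractions, so $\|\Gamma\|_{\mathrm{op}}\le1$. Fix $\eps\in(0,1/4)$, and let $\xi$ be the vector of signs of a $N(0,\mathrm{Id}+\eps\Gamma)$ vector. For $i\ne j$ we have $\e\xi_i\xi_j=\frac2\pi\arcsin(\eps\Gamma_{ij})$. The Taylor coefficients of $\arcsin$ are nonnegative, and the operator norm is submultiplicative for entrywise products. Hence
\[
\e\xi\xi^\top=\mathrm{Id}+\frac2\pi(\eps\Gamma+U),\qquad \|U\|_{\mathrm{op}}\le\arcsin\eps-\eps\le\eps^3.
\]
Using $Q_{ii}\ge-b(J^2)_{ii}$ and $\|Q\|_*\le\|J\|_*+b\|J\|_F^2$, we obtain
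\begin{align*}
\e\,\xi^\top Q\xi&=\sum_iQ_{ii}\Big(1-\frac{2\eps}\pi\Pi_{ii}\Big)+\frac{2\eps}\pi\tr(Q\Pi)+\frac2\pi\tr(QU)\\
&\ge\frac2\pi\Big(\frac\eps4-\eps^3\Big)\|J\|_*-3b\|J\|_F^2.
\end{align*}
For large $n$ this is at least $\eps\|J\|_*/10$. Since $\xi^\top Q\xi\le n\|J\|_*$ always, it follows that $\p(\xi\in\mathcal A)\ge\eps/(10n)$.

The signs of a $N(0,\mathrm{Id})$ vector have law $\p_0$. The density of $N(0,\mathrm{Id}+\eps\Gamma)$ with respect to $N(0,\mathrm{Id})$ has second moment $\det(\mathrm{Id}-\eps^2\Gamma^2)^{-1/2}\le(1-\eps^2)^{-n/2}$. By the Cauchy--Schwarz inequality,
\[
\p_0(\mathcal A)\ge\Big(\frac{\eps}{10n}\Big)^2(1-\eps^2)^{n/2}.
\]
Letting $n\to\infty$ and then $\eps\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{block}}\label{pf:block}
Let $\bar x\in[-1,1]^k$ be the vector of block averages of $x$, and put
\[
s^W_t(y):=\sum_j\rho_jM_j(y)\big(y_j-\tanh(ptM_j(y))\big).
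\]
By \eqref{blockdef} and the bound \eqref{cutstable} in the appendix, uniformly in $x$,
\[
H_n(x)/n=E(\bar x)+o(1),\qquad S_t(x)/n=s_t^W(\bar x)+o(1).
\]
The vector $\bar x$ takes polynomially many values. By Stirling's formula, each value $y$ has $\p_0$-probability $\exp(-n\sum_j\rho_jI(y_j)+o(n))$, uniformly in $y$. So $n^{-1}\log Z_n(\gamma)\to\phi_W(\gamma)$, and under $\p_\gamma$ the vector $\bar X$ satisfies a large deviation principle with rate function $\phi_W(\gamma)-\Phi_\gamma$.

Let $\mathcal M$ be the compact set of maximizers of $\Phi_\beta$. Since $I'$ diverges at $\pm1$, every $y\in\mathcal M$ is an interior point, and so
\begin{equation}\label{fixed}
y_j=\tanh(p\beta M_j(y))\qquad(1\le j\le k).
\end{equation}
Since $\phi_W(\beta)>0$, we also have $M(y)\ne0$. Thus $s_\beta^W=0$ on $\mathcal M$, and $s_t^W<0$ on $\mathcal M$ for $t>\beta$. Under the alternative, the distance from $\bar X$ to $\mathcal M$ tends to zero almost surely. Hence, almost surely,
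\begin{equation}\label{blockalt}
\limsup\bmp\le\beta,\qquad \liminf H_n(X)/n\ge\min_{\mathcal M}E.
\end{equation}

Fix $y\in\mathcal M$ that minimizes $E$ on $\mathcal M$. Taking absolute values of its coordinates preserves the entropy term and does not decrease $E$. By maximality of $\Phi_\beta(y)$, it does not change $E$ either. So we may take $y\ge0$. As $y\ne0$ and $W>0$, equation \eqref{fixed} then gives $y\in(0,1)^k$.

The estimator $\bml$ is a nondecreasing function of $H_n$. Markov's inequality therefore gives $L_n(\bml)\le e^{-(\beta-\beta_0)H_n(X)}Z_n(\beta)/Z_n(\beta_0)$. By \eqref{blockalt}, almost surely,
\begin{equation}\label{blockml}
\liminf c_n(\bml)\ge2\big(\phi_W(\beta_0)-\Phi_{\beta_0}(y)\big).
\end{equation}

Put $v_j:=\rho_j(1-y_j^2)\tanh^{-1}y_j$. From \eqref{fixed} and $\partial_lM_j=(p-1)\rho_lB_{jl}$, we find at $y$ that
\[
\partial_l\Phi_{\beta_0}=-p(\beta-\beta_0)\rho_lM_l\ne0,\qquad
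\partial_ls^W_\beta=\rho_l\big(M_l-(p-1)(Bv)_l\big).
\]
Suppose that these two gradients are linearly dependent. Then $Bv$ is a multiple of $M=B(\rho_jy_j)_j$. As $B$ is nonsingular, $(1-y_j^2)\tanh^{-1}(y_j)/y_j$ does not depend on $j$. With $u=\tanh^{-1}y_j$ this quantity is $2u/\sinh2u$, which is strictly decreasing in $u$. So $y$ is a constant vector, and \eqref{fixed} forces all $M_j(\mathbf 1)$ to be equal. This contradicts the hypothesis.

The gradients are thus linearly independent, and some direction has positive inner product with both. Moving slightly in that direction gives a point $y'$ with $\Phi_{\beta_0}(y')>\Phi_{\beta_0}(y)$ and $s_\beta^W(y')>0$. Choose $t>\beta$ with $s_t^W(y')>0$. By \eqref{blockalt}, almost surely $L_n(\bmp)\ge\p_{\beta_0}(S_t>0)$ for all large $n$. The large deviation lower bound on a small neighborhood of $y'$ now gives
\[
\limsup c_n(\bmp)\le2\big(\phi_W(\beta_0)-\Phi_{\beta_0}(y')\big).
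\]
This is strictly smaller than the right side of \eqref{blockml}. \qed

\subsection{Proof of Theorem \ref{erthm}}\label{pf:er}
We first verify \eqref{blockdef} for any stochastic block model with $\alpha_nn^{p-1}\to\infty$. For fixed sign vectors $z^1,\dots,z^p$ and $\eps>0$, Bernstein's inequality gives
\[
\p\big(|(A-\e A)[z^1,\dots,z^p]|>\eps\alpha_nn^p\big)\le2e^{-c\alpha_nn^p},\qquad c=c(\eps,W)>0.
\]
The cut norm is attained at one of $2^{pn}$ choices of sign vectors, and symmetrization does not increase it. The entries of $K$ with a repeated index have total mass $O(1)$. A union bound and the Borel--Cantelli lemma give \eqref{blockdef}. So the \er{} model satisfies (R) almost surely, and Theorem \ref{main} gives everything except the MPL slope for $p=2$.

For $p=2$ we check the condition of Theorem \ref{two}. Put $G:=A+A^\top$, so that $J=G/(2n\alpha_n)$. Let $\sigma^2:=\alpha_n(1-\alpha_n)$ and $C:=G-\e G$. The entries of $C$ on and above the diagonal are independent, centered and bounded. They have variance $2\sigma^2$ off the diagonal and at most $4\sigma^2$ on it. By Chebyshev's inequality, $\tr C^2\ge n^2\sigma^2$ with probability tending to $1$. Counting closed walks of length four gives $\e\tr C^4=O(n^3\sigma^4+n^2\sigma^2)=O(n^3\sigma^4)$.

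H\"older's inequality gives $\|C\|_*\ge(\tr C^2)^{3/2}(\tr C^4)^{-1/2}$. Since $\|\e G\|_*\le4n$, Markov's inequality for $\tr C^4$ shows that a median of $\|G\|_*$ is at least $c'n^{3/2}\sigma-4n$ for large $n$, where $c'>0$ is a constant.

Talagrand's inequality \cite{talagrand} states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $s$ with probability at most $4e^{-s^2/(4L^2)}$. The map $A\mapsto\|A+A^\top\|_*$ is convex and $2\sqrt n$-Lipschitz. Taking $s=n$ shows that $\|G\|_*/n\to\infty$ almost surely. Finally, \eqref{blockdef} gives $\|G\|_F^2\le4\sum_{i,j}A_{ij}\le8n^2\alpha_n$ for large $n$. Hence
\[
\frac{\|J\|_*}{\|J\|_F^2}=\frac{2n\alpha_n\|G\|_*}{\|G\|_F^2}\ge\frac{\|G\|_*}{4n}\to\infty,
\]
and Theorem \ref{two} applies. \qed

\section{Discussion}\label{sec:disc}
The efficiency of pseudolikelihood in the Curie--Weiss model does not depend on the estimators being functions of the sample mean. Equal degrees and small codegrees suffice. Within nondegenerate block models, equal degrees are also necessary.

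Three questions are left open. First, when $p=2$, $\beta_0<\kappa(\beta)$ and $\|J\|_*/\|J\|_F^2$ stays bounded, we have only the bounds in Theorem \ref{main}(3). The Curie--Weiss and \er{} models have the same cut norm limit and attain opposite ends of these bounds, so a general formula must use finer information about $J$. Second, for irregular block models we prove a strict loss of efficiency but do not evaluate it. Third, hypergraphs of bounded degree lie outside (R). Proposition \ref{key} still holds for them, but Lemma \ref{couple} is no longer available.

\appendix
\section{Proofs of Technical Lemmas}\label{app}

\subsection{Proof of Lemma \ref{scalar}}
Since $F$ is even, take $m\ge0$. Put $u=bm$ and $m_0=a^{p-1}$. As $\theta b=\kappa+\lambda$,
\begin{equation}\label{Fprime}
F'(m)=\lambda u\sech^2u-\kappa\tanh u+(1-\theta)\Psi'(m).
\end{equation}
For both choices of $\Psi$ we have $\Psi(m_0)=I(a)$ and $\Psi'(m_0)=ab/(p-1)$. Also $\tanh(bm_0)=a$ and $\log\cosh(bm_0)=ba^p-I(a)$. By the definitions of $\kappa$ and $\lambda$,
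\[
F(m_0)=I(a)-\kappa a^p=0,\qquad F'(m_0)=a\Big(\lambda w-\kappa+\frac{b-\kappa-\lambda}{p-1}\Big)=0.
\]
Since $F(0)=0$, Rolle's theorem gives another zero $m_1\in(0,m_0)$ of $F'$. It suffices to prove that
\begin{equation}\label{signs}
F'>0\text{ on }(0,m_1),\qquad F'<0\text{ on }(m_1,m_0),\qquad F'>0\text{ on }(m_0,1).
\end{equation}
We use the classical expansions
\[
u\coth u=1+\sum_{j\ge1}\frac{2u^2}{u^2+j^2\pi^2},\qquad
u\tanh u=\sum_{j\ge1}\frac{2u^2}{u^2+(j-\frac12)^2\pi^2}.
\]
They show that both functions are strictly increasing and strictly concave in $u^2$.

\emph{The case $p=2$.} Use the increasing change of variable $v=u\coth u$. By \eqref{Fprime},
\begin{equation}\label{p2form}
\frac{F'(m)}{\tanh u}=\lambda(v-u\tanh u)-\kappa+\frac{1-\theta}{b}\,v\,\frac{\tanh^{-1}m}{m}.
\end{equation}
We show that the right side is strictly convex in $v$. Since it vanishes at the two points corresponding to $m_1$ and $m_0$, this gives \eqref{signs}.

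By the first expansion, $u^2$ is increasing and convex in $v$. Hence $\tanh^{-1}(m)/m=\sum_{j\ge0}m^{2j}/(2j+1)$ is positive, increasing and convex in $v$. Its product with $v$ is therefore convex.

It remains to show that $u\tanh u$ is strictly concave in $v$. With $z=2u$,
\[
T:=\frac{d(u\tanh u)}{dv}=\tanh^2(z/2)\,\frac{\sinh z+z}{\sinh z-z},\qquad
\frac{d\log T}{dz}=\frac{2(2\sinh^2z-z^2-z\sinh z\cosh z)}{\sinh z\,(\sinh^2z-z^2)}.
\]
The denominator is positive, and
\[
2\sinh^2z-z^2-z\sinh z\cosh z=\sum_{j\ge3}\Big(1-\frac j2\Big)\frac{(2z)^{2j}}{(2j)!}<0.
\]
So $T$ is strictly decreasing, and the right side of \eqref{p2form} is strictly convex.

\emph{The case $p\ge3$.} Now \eqref{Fdef} defines $F$ on all of $[0,\infty)$. We first check that $F'(m)>0$ for small $m>0$. If $r<2$, the last term of \eqref{Fprime} is a positive multiple of $u^{r-1}$ and dominates the others. If $r\ge2$, then \eqref{range} gives $\lambda/\kappa>q-p\ge p-2\ge1$. In that case $F'(m)\ge(\lambda-\kappa)u+O(u^3)>0$.

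Let $f(u):=u^{1-r}F'(u/b)$ for $u>0$. The last term of \eqref{Fprime} contributes a constant to $f$, so
\[
u^{r-1}\cosh^2(u)\,f'(u)=\lambda(2-r)-\kappa-2\lambda u\tanh u+\kappa(r-1)\frac{\sinh2u}{2u}.
\]
The right side is strictly convex in $u^2$. Hence $(0,\infty)$ splits into three consecutive intervals, some possibly empty, on which $f$ is strictly increasing, strictly decreasing and strictly increasing, in that order.

Since $f>0$ near zero, it has no zero in the first interval. It has at most one zero in the closure of each of the other two. So $bm_1$ lies in the interior of the second interval and $bm_0$ in the interior of the third. This proves \eqref{signs}. \qed

\subsection{Proof of Lemma \ref{couple}}
The proof follows the low-complexity principle of Chatterjee and Dembo \cite{cd}. Related entropy and coupling arguments appear in \cite{austin,augeri}. We build the required net by random sparsification, as in Maurey's empirical method.

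The identity for $\KL$ is the chain rule for relative entropy. Next, $m\mapsto m\tanh(ptm)$ is $2$-Lipschitz for every $t$, and $\sum_i|m_i(x)-\tm_i(x)|\le\|J-K\|_\square$. So for any two tensors $J,K$ and all $x$ and $t$,
\begin{equation}\label{cutstable}
|H_n(x)-\tH(x)|\le\|J-K\|_\square,\qquad |S_t(x)-\tS_t(x)|\le3\|J-K\|_\square.
\end{equation}
For $z=(z^2,\dots,z^p)\in(\mathbb R^n)^{p-1}$, define $\zeta(z)\in\mathbb R^n$ by $\langle v,\zeta(z)\rangle=K[v,z^2,\dots,z^p]$. Put
\[
\mathcal G:=\big\{\zeta(z):z^2,\dots,z^p\in\{-1,1\}^n\big\}\subseteq[-1,1]^n,\qquad \Delta:=\max_{\zeta\in\mathcal G}\langle X-Y,\zeta\rangle.
\]
By multilinearity, $|K[X-Y,z^2,\dots,z^p]|\le\Delta$ for all $z^2,\dots,z^p\in[-1,1]^n$. Replacing $X$ by $Y$ one argument at a time gives
\[
|\tH(X)-\tH(Y)|\le p\Delta,\qquad \sum_i|\tm_i(X)-\tm_i(Y)|\le(p-1)\Delta.
\]
Hence $|\tS_t(X)-\tS_t(Y)|\le3p\Delta$, and it suffices to prove that $\e\Delta=o(n)$ uniformly in $\mu$.

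Fix $\tau\in(0,1/3)$ and a sign array $z$, which has $N=(p-1)n$ entries. Form $\hat z$ by treating these entries independently: divide each by $\tau$ with probability $\tau$, and set it to zero otherwise. Then $\e\zeta(\hat z)=\zeta(z)$. The monomials $\prod_s\hat z^s_{i_s}$ and $\prod_s\hat z^s_{j_s}$ are independent unless $i_s=j_s$ for some $s$, and their covariance is always at most $\tau^{1-p}$ in absolute value. Therefore
\[
\e\|\zeta(\hat z)-\zeta(z)\|_2^2\le(p-1)\tau^{1-p}\sum_{i,j}D_{ij}^2=:V_n=o(n).
\]
By Markov's inequality, some realization of $\hat z$ has at most $3\tau N$ nonzero entries and squared error at most $3V_n$. There are at most $(2e/(3\tau))^{3\tau N}$ arrays with entries in $\{0,\pm1/\tau\}$ that are this sparse. For each of them, pick a point of $\mathcal G$ within $\sqrt{3V_n}$ of its image under $\zeta$, if there is one. This gives a $2\sqrt{3V_n}$-net $\mathcal N\subseteq\mathcal G$ with $\log|\mathcal N|\le3\tau N\log(2e/(3\tau))$.

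Given $X_1,\dots,X_{i-1}$, the variable $X_i-Y_i$ is centered and lies in an interval of length $2$. Hoeffding's lemma, applied successively, gives $\e e^{s\langle X-Y,\zeta\rangle}\le e^{s^2n/2}$ for $\zeta\in\mathcal N$ and $s\in\mathbb R$. So the maximum over $\mathcal N$ has mean at most $\sqrt{2n\log|\mathcal N|}$. Since $\|X-Y\|_2\le2\sqrt n$,
\[
\frac{\e\Delta}{n}\le\sqrt{6(p-1)\tau\log\frac{2e}{3\tau}}+4\sqrt{\frac{3V_n}{n}}.
\]
The right side does not depend on $\mu$. Let $n\to\infty$ and then $\tau\downarrow0$. \qed

\subsection{Proof of Lemma \ref{tilt}}
For $\mu=\mathbb Q_x$ we have $Y=x\mathbf 1$ and $\tm_i(Y)=d_ix^{p-1}$. The two limits in probability follow from Lemma \ref{couple} and $\sum_i|d_i-1|=o(n)$. By the law of large numbers, $n^{-1}\log(d\mathbb Q_x/d\p_0)\to I(x)$ in $\mathbb Q_x$-probability. The lower bound then follows from
\[
Z_n(\gamma)\p_\gamma(\mathcal A_n)=\e_{\mathbb Q_x}\Big[\mathbf 1_{\mathcal A_n}\exp\Big(\gamma H_n-\log\frac{d\mathbb Q_x}{d\p_0}\Big)\Big].
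\]
Taking $\mathcal A_n$ to be the whole space and optimizing over $x$ gives $\liminf n^{-1}\log Z_n(\gamma)\ge\phi(\gamma)$. The matching upper bound follows from \eqref{gibbs} and \eqref{amgm}. \qed

\subsection{Proof of Lemma \ref{conc}}
Let $\mathcal A_n$ be events with $\log\p_\gamma(\mathcal A_n)=o(n)$ along a subsequence. We show that, along this subsequence,
\begin{equation}\label{condmeans}
\e_\gamma[H_n\mid\mathcal A_n]=na^p+o(n),\qquad \e_\gamma[S_t\mid\mathcal A_n]=ns_t(a)+o(n).
\end{equation}
None of the four one-sided deviation events in the lemma can satisfy \eqref{condmeans}, so their probabilities must decay exponentially. Taking $\mathcal A_n$ to be the whole space gives the limit of $\e_\gamma H_n/n$.

Let $Y$ be as in Lemma \ref{couple} for $\mu=\p_\gamma(\,\cdot\mid\mathcal A_n)$. By \eqref{gibbs} and Lemma \ref{tilt}, both inequalities in \eqref{amgm}, evaluated at $Y$, are tight in expectation up to $o(n)$. Since $a$ is the unique maximizer of the continuous function $H_{\gamma,p}$ on $[0,1]$, this gives
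\begin{equation}\label{near}
\sum_i\e\big||Y_i|-a\big|=o(n),\qquad \e\tH(Y)=na^p+o(n).
\end{equation}
As $K\ge0$ and $d_i\le1$, we have
\[
|\tm_i(Y)|\le a^{p-1}+(p-1)\sum_jD_{ij}\big||Y_j|-a\big|.
\]
Summing over $i$ gives $\sum_i\e(|\tm_i(Y)|-a^{p-1})_+=o(n)$. On the other hand, $\tH(Y)\le\sum_i|Y_i||\tm_i(Y)|$, so \eqref{near} gives $\sum_i\e|\tm_i(Y)|\ge na^{p-1}-o(n)$. Together these yield
\[
\sum_i\e\big||\tm_i(Y)|-a^{p-1}\big|=o(n).
\]
The function $m\mapsto m\tanh(ptm)$ is even and Lipschitz, so $\e\tS_t(Y)=ns_t(a)+o(n)$. Lemma \ref{couple} now gives \eqref{condmeans}. \qed

\end{document}
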